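\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\llrr}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OP}{\mathsf{OP}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\run}[1]{\smallskip\noindent{\bf #1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{method}{Method}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\Large\bf Tight Conditional Lower Bounds for Min-Entropy-Optimal\\
Additive Noise in Secure Multi-Party Computations}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The output of a secure computation leaks information about its inputs. Ah-Fat and Huth
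reduce this leakage by adding bounded noise, whose distribution solves a non-convex
optimisation problem. We determine how well that problem can be solved for min-entropy,
when the function is given as a table and the distortion bound in unary.
For one output and $N$ noise values, a randomised algorithm comes within $\varepsilon$ bits
of the optimum in time $N^{O(\varepsilon^{-3/2}\log(1/\varepsilon))}$ times a polynomial.
Under the randomised Exponential Time Hypothesis, the exponent $3/2$ cannot be lowered.
For a fixed number $d\geq2$ of outputs, each with bounded distortion, there is a sharp
threshold. Let $c_d=d/2$ for even $d$ and $c_d=(d-1)/2+\log_2(4/3)$ for odd $d$.
For every fixed $\varepsilon>0$, coming within $c_d-\varepsilon$ bits of the optimum is
NP-hard, whereas $c_d+\varepsilon$ bits can be achieved in randomised polynomial time.
For two outputs the threshold is thus exactly one bit.
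\end{abstract}

\section{Introduction}

Consider parties who use Secure Multi-Party Computation (SMC) to evaluate a public function
$f$ on private inputs. Whatever the protocol, an attacker learns something about a targeted
input from the opened output, and how much he learns depends on his own input.

Ah-Fat and Huth \cite{AH18} propose to open $f+\varphi$ instead, where the \emph{virtual
input} $\varphi$ is independent integer noise with $|\varphi|\leq\Delta$. They choose its
distribution so as to maximise the conditional entropy of the target, averaged over the
attacker's inputs. This problem is not convex. They smooth it and apply local optimisation
with basin hopping. The result is within $\varepsilon$ bits of the optimum provided that the
search finds a global maximum, and no running time is given. Larger input spaces and
functions with several outputs are among the directions that they leave open.

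We ask how far any algorithm can go in these directions. Throughout, $f$ is given as a
table, $\Delta$ is given in unary, $L$ is the size of the instance and $N$ is the number of
noise values. For conditional min-entropy we prove the following.

\begin{enumerate}
\item For one output and any $c<3/2$, accuracy $\varepsilon$ cannot be reached in time
$\Upsilon(\varepsilon)L^{O(\varepsilon^{-c})}$ for any computable $\Upsilon$. This assumes
the Exponential Time Hypothesis (ETH), in its randomised form if the algorithm is randomised
(Theorem~\ref{thm:low1}).

\item For a fixed number $d\geq2$ of outputs, each distorted by at most $\Delta$, every
constant accuracy below
\begin{equation}\label{eq:cd}
c_d=-\log_2\beta_d,\qquad\text{where}\quad
\beta_d=\tfrac12\bigl(2^{-\lfloor d/2\rfloor}+2^{-\lceil d/2\rceil}\bigr),
\end{equation}
is NP-hard to reach (Theorem~\ref{thm:lowd}). Thus $c_2=1$, $c_3=\log_2(8/3)$ and $c_4=2$.

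\item Randomised algorithms match both bounds. For one output, time
$N^{O(\varepsilon^{-3/2}\log(1/\varepsilon))}L^{O(1)}$ suffices (Theorem~\ref{thm:up1}).
For $d$ outputs, every constant accuracy above $c_d$ can be reached in polynomial time
(Theorem~\ref{thm:upd}).
\end{enumerate}

The lower bounds need only three parties with uniform priors. Both $3/2$ and $c_d$ come from
a feature specific to bounded additive noise. Shifting the noise does not change the leakage,
so blurring the noise can only help privacy, but blurring pushes probability mass beyond the
distortion bound. Instances are hard when every blur that would make them easy loses too
much mass.

\run{Outline of Paper} Section~\ref{sec:rel} reviews earlier work and
Section~\ref{sec:back} states the problem. Section~\ref{sec:pat} builds functions with
prescribed vulnerabilities. Sections~\ref{sec:one} and~\ref{sec:many} prove the lower bounds,
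and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:disc} discusses their scope
and Section~\ref{sec:conc} concludes.

\section{Related Works}\label{sec:rel}

\paragraph{Output randomisation in SMC}
The model and the optimisation problem are those of \cite{AH18}. Its authors later gave fast
optimal randomisations with bounded distortion for a class of sparse functions \cite{AH20}.
We know of no published complexity bound for the problem of \cite{AH18} itself.

\paragraph{Design of channels with low leakage}
For a single prior, minimising leakage is a convex problem for a wide class of measures
\cite{KM17}. P\"a\"akk\"onen \cite{Paa26} finds optimal additive noise in closed form for
uniform interval secrets and biased bits, under a bound on expected distortion. The
difficulty in our setting comes from averaging the logarithms of many vulnerabilities.
Bruno and Vaccaro \cite{BV26} prove that a different non-convex problem, the privacy funnel,
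is NP-hard to approximate within an inverse polynomial error.

\paragraph{Multiplicative programming}
Our objective amounts to a product of convex functions. Minimising such products is NP-hard
in general \cite{Mat96}, and approximation schemes are known for a fixed number of linear
factors \cite{MS13}. These results do not settle our problem, whose factors are unbounded in
number and all invariant under shifts.

\paragraph{Techniques that we borrow}
Replacing a product by a weighted sum is standard \cite{KYK93}. We learn the weights by the
relative entropy argument of Hardt and Rothblum \cite{HR10}. Our reductions use Sidon sets
\cite{ET41}, a quadratic encoding of independent sets in the spirit of \cite{MS65}, a moment
bound of the kind found in \cite{BR94}, list decoding of Label Cover as in \cite{ABSS97}, and
Condorcet's voting cycle.

\section{Background and Notations}\label{sec:back}

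\run{Notations} We write $\llrr{a}{b}=\{a,\dots,b\}$, $\Omega(D)$ for the set of
distributions on $D$, $\one_S$ for the indicator of $S$, $\delta_x$ for the point mass at
$x$, and $x_+=\max(x,0)$. The base of $\log$ is $2$. A \emph{measure} is a finitely supported
non-negative function on $\Z^d$. We write $*$ for convolution and
$\ip{h}{\nu}=\sum_xh(x)\nu(x)$. A \emph{box} $C$ is a product of integer intervals, and $u_C$
is the uniform distribution on it. The dimension $d$ is always a constant.

\run{The optimisation problem} The inputs $a$, $x$ and $z$ of the attackers, targets and
spectators are independent, with given rational priors on finite domains. The output is
$f(a,x,z)\in\Z^d$. The noise has a distribution $\pi$ on
\[ I=\llrr{-\Delta}{\Delta}^d,\qquad N=|I|,\qquad \Delta\geq1. \]
Let $\alpha\in(1,\infty]$. Let $g(w,x)\in[0,1]$ be a gain function on a finite set of guesses
$w$ that is positive, meaning that $\sum_wg(w,x)>0$ for all $x$. For a measure $\nu$, put
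\[
W_{a,w}(o)=\sum_xp(x)\,p(o\mid x,a)\,g(w,x),\qquad
V_a(\nu)=\sum_{o'\in\Z^d}\bigl\|\bigl((\nu*W_{a,w})(o')\bigr)_w\bigr\|_\alpha .
\]
Then $V_a(\pi)>0$ is the conditional $(\alpha,g)$-vulnerability of the target given $a$ and
the noisy output. The problem $\OP^d_{\alpha,g}$ is to maximise the average entropy
$\frac{\alpha}{1-\alpha}\E_a\log V_a(\pi)$ over $\pi\in\Omega(I)$, where the factor is $-1$
for $\alpha=\infty$. Equivalently, it is to minimise
\[ F(\pi)=\E_a\ln V_a(\pi). \]
For $d=1$ this is the problem $\OP_{\alpha,g}(\Delta)$ of \cite{AH18}. Min-entropy is the case
$\alpha=\infty$, $g=\id$, where $V_a(\pi)=\sum_{o'}\max_xp(x,o'\mid a)$. A solution has
\emph{accuracy} $\varepsilon$ if its average entropy is within $\varepsilon$ bits of the
maximum. Randomised algorithms must succeed with probability at least $2/3$.

\run{Known results} ETH states that 3SAT on $n$ variables needs time $2^{\Omega(n)}$.
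Randomised ETH states the same for randomised algorithms. We use four facts.

\begin{fact}[{\cite[Theorem 1.1]{GLRSW}}, for the complement graph]\label{f:is}
Assume ETH, let $c<1$ and let $\Upsilon$ be computable. No algorithm running in time
$\Upsilon(k)n^{O(k^c)}$ distinguishes $n$-vertex graphs with an independent set of size $k$
from those whose independent sets all have size at most $k/3$.
\end{fact}

This is proved by a reduction, so it also holds for randomised algorithms under randomised ETH.

\begin{fact}[Label Cover \cite{ALMSS,Raz98}]\label{f:lc}
For every $\delta>0$ and every sufficiently large constant $R$, the following is NP-hard.
Given a bipartite graph with a set of allowed label pairs in $\llrr1R^2$ for each edge, decide
whether some labelling of the vertices satisfies all edges, or every labelling satisfies less
than a fraction $\delta$ of them.
\end{fact}

Here $R$ can be enlarged freely, by adding labels that occur in no allowed pair.

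\begin{fact}[\cite{ET41}]\label{f:sidon}
An $n$-element Sidon set in $\llrr1{8n^2}$ can be computed in time polynomial in $n$. In such
a set, each non-zero integer is the difference of at most one ordered pair, and each integer
is the sum of at most one unordered pair.
\end{fact}

\begin{fact}[{Exponential weights \cite[Theorem 2.2]{CBL}}]\label{f:hedge}
Given $G$ and $t_0$, the exponential weights algorithm computes $\rho_t\in\Omega(I)$ from
the earlier losses $\ell_1,\dots,\ell_{t-1}\colon I\to[0,G]$ so that, for every sequence of losses,
\[
\frac1{t_0}\sum_{t\leq t_0}\ip{\ell_t}{\rho_t}\leq
\min_{\varphi\in I}\frac1{t_0}\sum_{t\leq t_0}\ell_t(\varphi)+G\sqrt{\frac{\ln N}{2t_0}} .
\]
\end{fact}

\section{Functions with Prescribed Vulnerabilities}\label{sec:pat}

Both lower bounds rest on the fact that a min-entropy attacker can be made to search the
noise distribution for patterns of our choice. We cannot control where he looks, since he
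tries every shift of every pattern.

\begin{definition}
A \emph{pattern} is a non-negative function on $\Z^d$ that vanishes outside $I$. Its
\emph{value} on $\pi$ at shift $t\in\Z^d$ is $\sum_\varphi\pi(\varphi)h(\varphi+t)$. For a
finite family $\cH_a$ of patterns, $T_a(\pi)$ is the largest value of a member at any shift.
\end{definition}

\begin{lemma}\label{lem:real}
Let $(\cH_a)_a$ be finitely many families of patterns whose entries are multiples of $1/Q$
and at most $Q$. Suppose that each family has a member that is positive on all of $I$. Let
$\zeta>0$. In time polynomial in $\sum_a|\cH_a|$, $Q$, $\Delta$ and $1/\zeta$, one can compute
a rational $c>0$ and a three-party instance of $\OP^d_{\infty,\id}$ with uniform priors such that
\[
\forall\pi\in\Omega(I)\colon\quad 0\leq F(\pi)-\ln c-\E_a\ln T_a(\pi)\leq\zeta .
\]
\end{lemma}

\begin{proof}
By repeating members, write $\cH_a=(h_{a,1},\dots,h_{a,m})$ with the same $m$ for all $a$.
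The attacker's input is $a$. The target's input is a pair $(i,y)\in\llrr1m\times\llrr1M^d$,
coded as an integer, where $M>4\Delta$ is chosen below. The spectator has $n_S=Q^2N$ possible
inputs. For each $(a,i)$, allot disjoint sets of $Qh_{a,i}(v)$ spectator inputs to the points
$v\in I$. Let $f(a,(i,y),z)=y-v$ if $z$ is allotted to $v$, and let it be $0$ if $z$ is not
allotted.

Put $c_0=Q/(mM^dn_S)$. Given $a$, the probability that the target is $(i,y)$, that $z$ is
allotted and that the noisy output is $o'$ equals
\[ c_0\sum_\varphi\pi(\varphi)\,h_{a,i}(\varphi+y-o'). \]
Only shifts in $\llrr{-2\Delta}{2\Delta}^d$ give a non-zero value. Hence the maximum of this
expression over $(i,y)$ equals $c_0T_a(\pi)$ for $o'\in\llrr{2\Delta+1}{M-2\Delta}^d$, is never
larger, and vanishes outside $\llrr{1-2\Delta}{M+2\Delta}^d$. The inputs $z$ that are not
allotted add at most $\pi(o')/(mM^d)$ to each joint probability. They therefore add at most
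$1/(mM^d)\leq c_0n_ST_a(\pi)$ to $V_a(\pi)$, where we used $T_a(\pi)\geq1/Q$. Thus
\[
c_0(M-4\Delta)^d\,T_a(\pi)\leq V_a(\pi)\leq c_0\bigl((M+4\Delta)^d+n_S\bigr)T_a(\pi).
\]
A polynomially large $M$ makes the ratio of these bounds at most $e^\zeta$. Take
$c=c_0(M-4\Delta)^d$.
\end{proof}

\section{Lower Bound for One Output}\label{sec:one}

Since the logarithm is concave, $F$ rewards noise whose vulnerability fluctuates with $a$. In
our construction, random patterns of height $B$ fluctuate with variance about $B/k$ on noise
that encodes an independent set of size $k$. Atoms of mass about $\theta$ at $\pm\Delta$ make
every non-zero shift worse by $\theta$. This works if $B\theta$ is small and the fluctuations
$\sqrt{B/k}$ stay below $\theta$. We can therefore take $B$ close to $k^{1/3}$, and the reward
is close to $k^{-2/3}$.

\begin{theorem}\label{thm:low1}
Assume ETH, let $0<c<3/2$ and let $\Upsilon$ be computable. No algorithm solves
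$\OP^1_{\infty,\id}$ with a given accuracy $\varepsilon\in(0,1)$ in time
$\Upsilon(\varepsilon)L^{O(\varepsilon^{-c})}$, even for three parties with uniform priors.
Under randomised ETH, the same holds for randomised algorithms.
\end{theorem}

\begin{proof}
Fix a rational $\gamma\in(0,1/3)$ with $c(2/3+\gamma)<1$, and an even integer $r\geq1/\gamma$.
Take a graph on $n$ vertices and $k\leq n$ as in Fact~\ref{f:is}. Let $B$ be the largest power
of two that is at most $k^{1/3-\gamma}$. Bounded values of $k$ are handled by brute force, so
we may assume that
\begin{equation}\label{eq:par}
B\geq2,\qquad k\geq20480\,rB^3,\qquad (20480\,rB^3/k)^{r/2}\leq1/(300k).
\end{equation}
Put $\theta=1/(64B)$, $\mu=3/(4k)$ and $v=(B-1)\mu$.

\run{Construction} Let $\ell=8n^2$ and $\Delta=2\ell$. Identify the vertices with a Sidon set
$S\subseteq\llrr1\ell$. Let $\chi\colon S\to\{0,1\}$ be random, with $r$-wise independent
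values of mean $1/B$, and extend it by $0$ outside $S$. We obtain $\chi$ from a uniform sample
space of size at most $(2n)^r$: evaluate a random polynomial of degree below $r$ at $n$ points
of a field of size $2^{\lceil\log n\rceil}$, and test membership in a fixed subset of density
$1/B$. Define the families
\begin{align*}
\cH_0&=\{\one_I\}\cup\{(1-2B\mu)\one_I+2B\one_e : e\text{ is an edge or a single vertex}\},\\
\cH_\chi&=\{(1-\theta)\one_I,\ \one_{I\setminus S}+B\chi\}.
\end{align*}
The attacker's input is a sample point together with a bit that selects $\cH_0$ or $\cH_\chi$.
So $\E_a\ln T_a=\Lambda/2$, where $\Lambda(\pi)=\ln T_0(\pi)+\E_\chi\ln T_\chi(\pi)$.

At shift $0$, the second member of $\cH_\chi$ has value $1+X$, where
\[
X=\sum_{s\in S}(B\chi(s)-1)\pi(s),\qquad \E X=0,\qquad \E X^2=(B-1)\sum_{s\in S}\pi(s)^2 .
\]
In particular $T_\chi\geq\max(1+X,1-\theta)$. As $\theta\leq1/128$, every real $x$ satisfies
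\begin{equation}\label{eq:tay}
x-0.51x^2\leq\ln\max(1+x,1-\theta)\leq x-0.49x^2+(x/\theta)^r .
\end{equation}
The lower bound is Taylor's theorem for $x\geq-\theta$, and follows by monotonicity for
smaller $x$. The upper bound is Taylor's theorem for $|x|\leq\theta$. For $|x|>\theta$ the
middle term is at most $x+|x|$, and $|x|+0.49x^2\leq(x/\theta)^2\leq(x/\theta)^r$.

\run{Graphs with an independent set $K$ of size $k$} Let $\pi$ put mass $\mu$ on each vertex
of $K$ and an atom of mass $2\theta$ on each of $\pm\Delta$. Spread the remaining mass
$1/4-4\theta$ evenly over the $2\ell$ points with $\ell<|\varphi|\leq2\ell$.

We claim that every pattern has value at most $1-\theta$ at every shift $t\neq0$. All patterns
are bounded by $\one_I+2B\one_S$, so the value is at most $\pi(I-t)+2B\pi(S-t)$. The set $S-t$
contains at most one vertex, by the Sidon property. It receives at most
$n/(8\ell)\leq1/(4k)$ of the evenly spread mass. These two parts contribute at most
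$2B/k\leq\theta$ to $2B\pi(S-t)$.
\begin{itemize}
\item If $|t|<\ell$, neither end atom lies in $S-t$, and one of them lies outside $I-t$. The
value is at most $1-2\theta+\theta$.
\item If $|t|\geq\ell$, one of the zones $\varphi>\ell$ and $\varphi<-\ell$, each of mass
$1/8$, lies outside $I-t$. At most one end atom lies in $S-t$. The value is at most
$7/8+4B\theta+\theta=15/16+\theta\leq1-\theta$.
\end{itemize}
This proves the claim. It follows that $T_\chi=\max(1+X,1-\theta)$. Since $K$ is independent,
we also have $T_0=1$.

Now $\E X^2=(B-1)k\mu^2=3v/4$, and $X=B\mu Y$ with $Y=\sum_{s\in K}(\chi(s)-1/B)$. To bound
$\E Y^r$ we may treat the $\chi(s)$ as fully independent. Then
$\E e^{\lambda Y}\leq e^{\lambda^2k/B}$ for $|\lambda|\leq1$. Using
$Y^r\leq r!\,\lambda^{-r}\cosh(\lambda Y)$ with $\lambda=\sqrt{rB/k}$ gives
$\E Y^r\leq(e^2rk/B)^{r/2}$. By \eqref{eq:par},
\[ \E(X/\theta)^r\leq(20480\,rB^3/k)^{r/2}\leq v/100 . \]
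Thus \eqref{eq:tay} yields $\Lambda(\pi)\leq-0.49\cdot3v/4+v/100\leq-0.35v$.

\run{Graphs with no independent set larger than $k/3$} Let $\pi\in\Omega(I)$ be arbitrary and
write $T_0(\pi)=1+y$, so that $y\geq0$. If $y\geq1$ then $\Lambda(\pi)\geq\ln2+\ln(1-\theta)>0$.
Suppose that $y<1$.

The values at shift $0$ give $\pi(e)\leq\mu+y/(2B)$ for each edge or vertex $e$. Put
$z_s=(\pi(s)-y/(2B))_+$. Then $z_s\leq\mu$ for all $s$, and $z_s+z_{s'}\leq\mu$ on every edge.
So the vertices with $z_s>\mu/2$ form an independent set, and
\[
\sum_sz_s^2\leq\frac\mu2\sum_sz_s+\sum_{z_s>\mu/2}z_s\Bigl(z_s-\frac\mu2\Bigr)
\leq\frac\mu2+\frac k3\cdot\frac{\mu^2}2=\frac{5\mu}8 .
\]
Since $\pi(s)^2-z_s^2\leq\pi(s)y/B$, we get $\E X^2\leq5v/8+y$. Now \eqref{eq:tay} and
$\ln(1+y)\geq y\ln2$ give
\[ \Lambda(\pi)\geq y\ln2-0.51(5v/8+y)\geq-0.32v . \]

\run{Running time} We have $v\geq3B/(8k)$, so the two bounds on $\Lambda/2$ differ by at least
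$0.0056B/k$. Apply Lemma~\ref{lem:real} with $Q=256Bk$ and $\zeta=B/(2000k)$. The instance has
size $n^{O(1)}$, and the two cases are separated by a known gap of $B/(200k)$ in $\min F$.
Evaluating $F$ at a solution of accuracy $\varepsilon=B/(400k)$ therefore tells them apart.
As $\varepsilon\geq k^{-2/3-\gamma}/800$, this takes time
$\Upsilon'(k)\,n^{O(k^{c(2/3+\gamma)})}$ for a computable $\Upsilon'$, contradicting
Fact~\ref{f:is}.
\end{proof}

\section{Lower Bound for Several Outputs}\label{sec:many}

With one output, mass that is close to the boundary is necessarily concentrated, and this
limited the height of our patterns. With several outputs, mass can be close to the boundary
and still be spread out. We place it at many distances from the faces of $I$, and rank these
distances differently in each coordinate. In this section $d\geq2$, and $\beta=\beta_d$ is as
in \eqref{eq:cd}. Note that $2^{-d}\leq\beta\leq1/2$.

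\begin{lemma}\label{lem:rank}
Let $J$ be a power of $3$. There are bijections $r_1,\dots,r_d$ from a set of $J$
\emph{types} to $\llrr1J$ such that, for every type $j$,
\[ \frac1J\sum_{j'}2^{-|\{i\,:\,r_i(j')<r_i(j)\}|}\leq\beta+\frac1J . \]
\end{lemma}

\begin{proof}
The term $j'=j$ contributes $1/J$. For $j'\neq j$, a ranking and its reverse together
contribute exactly $1$ to the count in the exponent. For even $d$, take $d/2$ such pairs.

For odd $d$, take $(d-3)/2$ pairs and three further rankings. Let the types be the words of
length $\log_3J$ over $\Z/3\Z$. For each letter $b$, rank the words lexicographically using
the letter order $b,b+1,b+2$. At the first position where $j'$ differs from $j$, its letter is
one less than that of $j$ for half of the $j'\neq j$, and one more for the other half. In the
first case $j'$ precedes $j$ in two of the three rankings, and in the second case in one. So
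the count is $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$ equally often.
\end{proof}

The next lemma gives blocks of points and a set $\Theta$ of small shifts. A shift that is not
small moves much of each block out of $I$. A block enlarged by all the small shifts still
cannot be confused with the other blocks.

\begin{lemma}\label{lem:block}
Fix a power $J$ of $3$ and a multiple $\ell$ of $2^dJ$, and put $C=2d(2^dJ)^2$. In time
polynomial in $n$ one can compute $\Delta=n^{O(1)}$, disjoint $\ell$-element \emph{blocks}
$P_1,\dots,P_n\subseteq I$, and a polynomial-time membership test for a set
$\Theta\subseteq\Z^d$, such that for every $c\in\llrr1n$:
\begin{enumerate}
\item for $t\notin\Theta$, at most a fraction $\beta+1/J$ of $P_c+t$ lies in $I$;
\item for every $t\in\Z^d$, at most $C$ points $p'$ of the other blocks satisfy
$p'+t\in P_c+\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
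Take a Sidon set of $n\ell$ positive integers below $M/2$, with $M=O(n^2\ell^2)$, and let
$\Delta=M^{J+1}$. A \emph{class} is a pair $(j,\sigma)$ of a type and a sign vector
$\sigma\in\{\pm1\}^d$. Each block has equally many points of each class, and each point has
its own Sidon number $s$. The point of class $(j,\sigma)$ with number $s$ has coordinates
\[ p_i=\sigma_i\bigl(\Delta-sM^{r_i(j)}\bigr),\qquad 1\leq i\leq d . \]
These points lie in $I$. They are distinct because $|p_1|$ determines $s$. Define
\[
\Theta=\{t : \text{for every type $j$ there is an $i$ with } |t_i|<M^{r_i(j)}/2\}.
\]

For item 1, let $t\notin\Theta$ and choose $j$ with $|t_i|\geq M^{r_i(j)}/2$ for all $i$.
Consider a point of class $(j',\sigma)$ and number $s$. If $r_i(j')<r_i(j)$ then
$sM^{r_i(j')}<|t_i|$, so the point leaves $I$ whenever $\sigma_i$ is the sign of $t_i$.
Averaging over $\sigma$ and $j'$, the fraction that stays in $I$ is at most the left-hand side
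in Lemma~\ref{lem:rank}.

For item 2, suppose that $p'+t-p\in\Theta$. Here $p\in P_c$ has class $(j,\sigma)$ and number
$s$, while $p'\notin P_c$ has class $(j',\sigma')$ and number $s'\neq s$. For some $i$ we have
$|p'_i+t_i-p_i|<M^{r_i(j')}/2$. Dividing by $M^{r_i(j')}$ gives
\[ \bigl|s'-\sigma_i\sigma'_i\,s\,M^{r_i(j)-r_i(j')}-y\bigr|<1/2, \]
where the real number $y$ depends only on $t$, $i$ and the two classes. Fix these data.
\begin{itemize}
\item If $r_i(j)<r_i(j')$, the middle term is below $1/2$ in absolute value, so $|s'-y|<1$.
\item If $r_i(j)>r_i(j')$, then $s'$ is determined modulo $M$.
\item If $r_i(j)=r_i(j')$, then $s'+s$ or the non-zero difference $s'-s$ is determined, and
the Sidon property applies.
\end{itemize}
Each case leaves at most two values of $s'$. There are $d(2^dJ)^2$ choices of $i$ and the classes.
\end{proof}

\begin{example}
For $d=2$ the rankings are $r_1(j)=j$ and $r_2(j)=J+1-j$. The blocks lie roughly along a
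hyperbola in each corner of the square, and $\Theta$ is roughly a hyperbolic cross. A shift
that is large for type $j$ in both coordinates expels at least half of each lower type through
a vertical side, and at least half of each higher type through a horizontal side. This factor
of two is the source of $c_2=1$.
\end{example}

\begin{theorem}\label{thm:lowd}
For every $d\geq2$ and every constant $\varepsilon\in(0,c_d)$, it is NP-hard to solve
$\OP^d_{\infty,\id}$ with accuracy $c_d-\varepsilon$, even for three parties with uniform priors.
\end{theorem}

\begin{proof}
Let $\gamma\in(0,1)$ be a small rational. Put $A=32d/(\beta\gamma^2)$ and
$\delta=\beta\gamma/(8A^2)$. We choose further constants in the following order.
\begin{itemize}
\item $R$ is large enough for Fact~\ref{f:lc}, and satisfies $d+2\leq\gamma R$ and
$\log(2R^2/\gamma)\leq\gamma R/2$. We put $K=2^{\lceil\gamma R\rceil}$.
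\item $J$ is a power of $3$ with $\log(\beta+1/J)\leq\log\beta+\gamma$.
\item $\ell$ is a multiple of $2^dJ$ with $\ell\geq\max(R^2C,\,KC/\beta)$, for $C$ as in
Lemma~\ref{lem:block}.
\end{itemize}

\run{Construction} Take a Label Cover instance with $m$ edges. A \emph{choice} $c$ is an edge
together with one of its allowed label pairs. Lemma~\ref{lem:block} provides a block $P_c$ for
each choice. Let $S_c=(P_c+\Theta)\cap I$. Let $S_e$ be the union of the $S_c$ over the at
most $R^2$ choices for the edge $e$, and let $S=\bigcup_eS_e$.

The attacker's input $a$ consists of an edge, one of its endpoints $v$, and a label $l$, all
uniform. The family $\cH_a$ consists of
\[
\beta\one_I,\qquad \one_{I\setminus S},\qquad
\tfrac{\beta m}2\one_{S_e}\ \text{ for all edges }e,\qquad
Km\one_{S_c}\ \text{ for all choices $c$ that give $v$ the label $l$}.
\]

\run{Satisfiable instances} A satisfying labelling selects one choice for each edge. Let $\pi$
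be uniform on the $m\ell$ points of the selected blocks. We bound each pattern at an arbitrary
shift $t$.

The pattern $\one_{I\setminus S}$ has value $0$ if $t\in\Theta$, since each shifted point then
lies in $S$ or outside $I$. Otherwise its value is at most $\beta+1/J$, by item 1 of
Lemma~\ref{lem:block}. By item 2,
\[ \pi(S_e-t)\leq\frac{\ell+R^2C}{m\ell}\leq\frac2m , \]
so the patterns of edges have value at most $\beta$, and those of choices at most $2K$. If $l$
is not the label of $v$, none of the choices occurring in $\cH_a$ is selected. By item 2, their
patterns then have value at most $KC/\ell\leq\beta$.

Thus $T_a\leq\beta+1/J$ except with probability $1/R$, and always $T_a\leq2K$. Hence
\begin{equation}\label{eq:yes}
\E_a\log T_a(\pi)\leq\log(\beta+1/J)+\tfrac1R\log(2K/\beta)\leq-c_d+3\gamma .
\end{equation}

\run{Instances of value below $\delta$} We claim that every $\pi\in\Omega(I)$ satisfies
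\begin{equation}\label{eq:no}
\E_a\log T_a(\pi)\geq\log(1-\gamma).
\end{equation}
Suppose not. Then $T_a(\pi)<1-\gamma$ for some $a$. The values at shift $0$ give
$\pi(S)>\gamma$, and $\pi(S_e)\leq2/(\beta m)$ for every $e$. Since $\sum_e\pi(S_e)>\gamma$, at
least a fraction $\beta\gamma/4$ of the edges have $\pi(S_e)\geq\gamma/(2m)$. Each of them has
a \emph{heavy} choice, meaning one with $\pi(S_c)\geq\gamma/(2mR^2)$.

Let $\mathcal L_v$ be the list of labels that heavy choices give to $v$. If
$l\in\mathcal L_v$ then $\log T_a\geq\log(K\gamma/(2R^2))\geq\gamma R/2$. In all cases
$\log T_a\geq\log\beta\geq-d$. Therefore
\[ 0>\E_a\log T_a\geq\frac{\E|\mathcal L_v|}R\cdot\frac{\gamma R}2-d , \]
so $\E|\mathcal L_v|\leq2d/\gamma$. By Markov's inequality, at most a fraction
$4d/(\gamma A)=\beta\gamma/8$ of the edges have an endpoint whose list is longer than $A$. So
at least a fraction $\beta\gamma/8$ have a heavy choice and two lists of length at most $A$.
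Label each vertex independently and uniformly from its list, or arbitrarily if the list is
empty. In expectation this satisfies at least a fraction $\beta\gamma/(8A^2)=\delta$ of the
edges, a contradiction.

\run{The gap} Apply Lemma~\ref{lem:real} with $Q=2^{d+2}Km$ and $\zeta=\gamma/2$. By
\eqref{eq:yes} and \eqref{eq:no}, the optimal entropies in the two cases are separated by a
known gap of at least $c_d-4\gamma+\log(1-\gamma)$ bits. For small $\gamma$ this exceeds
$c_d-\varepsilon$.
\end{proof}

\section{Matching Algorithms}\label{sec:alg}

We now show that neither lower bound can be improved. Let $\alpha\in(1,\infty]$, let $g$ be
positive, and let $\pi^*$ minimise $F$ on $\Omega(I)$.

\subsection{Blurring the Optimal Noise}

By its definition, $V_a$ is monotone, positively homogeneous, subadditive and invariant under
shifts. Hence
\begin{equation}\label{eq:conv}
V_a(\nu*u)\leq V_a(\nu)\quad\text{for every measure $\nu$ and distribution $u$.}
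\end{equation}
For each $\rho\in\Omega(I)$ we can also compute a function $h\geq0$ on $\Z^d$ that
\emph{supports $V_a$ at $\rho$}, meaning that
\[ \ip h\rho=V_a(\rho)\qquad\text{and}\qquad\ip h\nu\leq V_a(\nu)\ \text{ for all measures }\nu . \]
Indeed, for each $o'$ that contributes to $V_a(\rho)$, take a non-negative vector $z_{o'}$ of
dual norm $1$ that attains the corresponding $\alpha$-norm. Then put
$h(\varphi)=\sum_{o',w}z_{o'}(w)W_{a,w}(o'-\varphi)$.

\begin{lemma}\label{lem:box}
If $\pi^*$ gives mass at least $\eta>0$ to a translate of a box $C$, then
$V_a(u_C)\leq(2^d/\eta)V_a(\pi^*)$ for all $a$.
\end{lemma}

\begin{proof}
The difference box $C-C$ has at most $2^d|C|$ points. So if $\pi^*(C+t)\geq\eta$, then
$\pi^**u_{C-C}\geq2^{-d}\eta\,u_{C+t}$ pointwise. Now use monotonicity and \eqref{eq:conv}.
\end{proof}

We need boxes to which this lemma applies, and for which $\pi^**u_C$ keeps much of its mass in $I$.

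\begin{lemma}\label{lem:blur}
\begin{enumerate}
\item Let $d=1$ and $\eta\in(0,1)$. Some box $C=\llrr0M$ with $M\leq2\Delta$ satisfies
$(\pi^**u_C)(I)\geq1-\eta$ and $V_a(u_C)\leq(2/\eta)V_a(\pi^*)$ for all $a$.
\item Let $A>(d+1)/\beta_d$ be an integer. Some box $C=\prod_i\llrr{-M_i}{M_i}$ with all
$M_i\leq\Delta$ satisfies $(\pi^**u_C)(I)\geq\beta_d-(d+1)/A$ and
$V_a(u_C)\leq4^dA^{d+1}V_a(\pi^*)$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, take the least $M\geq0$ with $\pi^*(\llrr{\Delta-M}\Delta)>\eta$. Only points above
$\Delta-M$ can leave $I$, and they have mass at most $\eta$. Lemma~\ref{lem:box} gives the
second bound.

For item 2, draw $\varphi$ from $\pi^*$ and let $X_i=\Delta-|\varphi_i|$. After adding a
uniform point of $C$, coordinate $i$ stays in range surely if $X_i\geq M_i$, and with
probability at least $1/2$ otherwise. So
\[ (\pi^**u_C)(I)\geq\Gamma(M),\qquad\text{where}\quad\Gamma(M)=\E\,2^{-|\{i\,:\,X_i<M_i\}|}. \]
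Let $X'$ be an independent copy of $X$. The counts $k=|\{i:X_i<X'_i\}|$ and
$k'=|\{i:X'_i<X_i\}|$ have the same law, and $k+k'\leq d$. Thus
$\E\,\Gamma(X')=\frac12\E(2^{-k}+2^{-k'})\geq\beta_d$.

Obtain $M'_i$ by rounding $X'_i$ up to the nearest of the quantiles
$\min\{x:\Pr(X_i\leq x)\geq b/A\}$, $b\in\llrr1A$. Then $\Pr(X'_i\leq X_i<M'_i)\leq1/A$, so
$\E\,\Gamma(M')\geq\beta_d-d/A$. The vector $M'$ takes at most $A^d$ values, and those of
probability below $A^{-d-1}$ have total probability at most $1/A$. Hence some value $M$ of
probability at least $A^{-d-1}$ has $\Gamma(M)\geq\beta_d-(d+1)/A$.

For this value, the event that $X_i\leq M_i$ for all $i$ has probability at least $A^{-d-1}$.
It is covered by $2^d$ translates of $C$, one at each corner of $I$. So Lemma~\ref{lem:box}
applies with $\eta=2^{-d}A^{-d-1}$.
\end{proof}

\subsection{Learning the Weights}

If the numbers $V_a(\pi^*)$ were known, it would suffice to minimise the convex function
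$\E_a[V_a(\pi)/V_a(\pi^*)]$. The following method estimates them from a guess $q$ of $\pi^*$,
which it corrects at random.

\begin{method}\label{met}
The parameters are $\zeta\in(0,1]$ and, for $0\leq j\leq J$, a box $C_j$ of at most $N$ points,
a bound $B_j\geq1$ and a tolerance $\tau_j\in(0,1]$. Write $u_j=u_{C_j}$ and put
\[
B=\max_jB_j,\quad b_a=\max_j\frac{V_a(u_j)}{B_j},\quad D=\min_j\frac{\tau_j^2}{8B_j},\quad
K=\Bigl\lfloor\frac{\ln N}D\Bigr\rfloor,\quad t_0=\bigl\lceil(NB/\zeta)^2\ln N\bigr\rceil .
\]
Start with $q=u_I$ and perform $K+1$ rounds, each consisting of two steps.
\begin{enumerate}
\item Run exponential weights afresh for $t_0$ iterations, with $G=NB$. In iteration $t$, for
each $a$, let $h$ support $V_a$ at $\rho_t$ and put
\[
h_j(\varphi)=\ip h{\delta_\varphi*u_j},\qquad
e=\max\Bigl\{b_a,\ \max_j\frac{\ip{h_j}q}{1+\tau_j}\Bigr\},\qquad \psi_j=h_j/e .
\]
These objects depend on the pair $(t,a)$. The loss is $\ell_t=\E_a[h/e]$.
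\item Draw $a$ from its prior, and draw $t$, $j$ and a sign $s$ uniformly. Multiply
$q(\varphi)$ by $\exp(s\lambda_j\psi_j(\varphi))$, where $\lambda_j=\tau_j/(4B_j)$, and normalise.
\end{enumerate}
Return the $\rho_t$ with the smallest value of $F$ over all rounds.
\end{method}

The losses lie in $[0,NB]$, because $h(\varphi)\leq V_a(\delta_0)\leq NV_a(u_0)\leq NBb_a$.
Since $h_j\leq V_a(u_j)\leq B_jb_a$, we also have
\begin{equation}\label{eq:psi}
0\leq\psi_j\leq B_j,\qquad\ip{\psi_j}q\leq1+\tau_j\leq2 .
\end{equation}

To analyse a round, draw $(t,a)$ as in step 2 and consider the random variables
\[ X=V_a(\rho_t)/e,\qquad Y_j=\ip{\psi_j}{\pi^*},\qquad Z=V_a(\pi^*)/e . \]
As $\ip{h_j}{\pi^*}=\ip h{\pi^**u_j}$, inequality \eqref{eq:conv} gives $Y_j\leq Z$. The average
error of the round is
\[ \xi=\E_tF(\rho_t)-F(\pi^*)=\E\ln X-\E\ln Z\ \geq0 . \]
The returned solution has error at most $\xi$. Call $(t,a)$ \emph{good} if
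$|Y_j-\ip{\psi_j}q|\leq\tau_j$ for all $j$, and \emph{bad} otherwise. Call the round
\emph{calibrated} if bad pairs have probability at most $\zeta/B$.

\begin{lemma}\label{lem:cal}
Suppose that $V_a(u_j)\leq B_jV_a(\pi^*)$ for all $a$ and $j$, and let $p=\zeta/(2B(J+1))$.
With probability at least $p^K$, some round is calibrated. In a calibrated round:
\begin{enumerate}
\item there is an $m\geq0$ with $\E X\leq m+\zeta$ and $\E Y_j\geq m\cdot(\pi^**u_j)(I)$ for all $j$;
\item good pairs satisfy $Z\geq1$ and $Y_j\leq1+2\tau_j$ for all $j$;
\item bad pairs contribute at most $\zeta$ to each $\E Y_j$, and at least $-\zeta$ to $\E\ln Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a round is not calibrated. With probability at least $p$, step 2 then picks
$t,a,j,s$ with $s(Y_j-\ip{\psi_j}q)>\tau_j$. By \eqref{eq:psi} and $\exp(x)\leq1+x+x^2$ for
$|x|\leq1$, the logarithm of the normalising constant is at most
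$s\lambda_j\ip{\psi_j}q+2\lambda_j^2B_j$. So the relative entropy $\sum\pi^*\ln(\pi^*/q)$ falls
by at least
\[ \lambda_j\tau_j-2\lambda_j^2B_j=\tau_j^2/(8B_j)\geq D . \]
Relative entropy is non-negative. By induction on $i\geq0$, whenever it is below $(i+1)D$, one
of the next $i+1$ rounds is calibrated with probability at least $p^i$. Initially it is at most
$\ln N<(K+1)D$.

For item 1, let $m=\min_{\varphi\in I}\E[h(\varphi)/e]$. Fact~\ref{f:hedge} gives
$\E X=\E_t\ip{\ell_t}{\rho_t}\leq m+\zeta$. The second bound follows from
$\E Y_j=\ip{\E[h/e]}{\pi^**u_j}$ and $h\geq0$.

For item 2, the bound on $Y_j$ follows from \eqref{eq:psi}. If $e=b_a$ then $Z\geq1$ by
hypothesis. Otherwise $\ip{\psi_j}q=1+\tau_j$ for some $j$, and then $Z\geq Y_j\geq1$.

For item 3, all pairs satisfy $Y_j\leq B$. They also satisfy
$e\leq\max_jV_a(u_j)\leq BV_a(\pi^*)$, so that $\ln Z\geq-\ln B\geq-B$.
\end{proof}

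Our algorithms try all the candidate boxes of Lemma~\ref{lem:blur}, at most $N$ for each $j$.
They run Method~\ref{met} $\lceil2p^{-K}\rceil$ times for each combination and keep the best
result. With probability at least $2/3$, a calibrated round occurs for the right boxes. The
total time is $N^{J+1}p^{-K}$ times a polynomial in $L$, $J$, $B$, $K$ and $1/\zeta$.

For finite $\alpha$ we count real operations, including powers, at unit cost. For
$\alpha=\infty$ and rational $g$, the bound also holds for bit operations. Vulnerabilities and
supporting functions are then rational, and we round $\rho_t$ and $q$ with inverse polynomial
relative error. The first rounding is absorbed because Fact~\ref{f:hedge} gives regret
$\zeta/\sqrt2$ and we use only $\zeta$. The second costs at most $D/2$ of relative entropy per
round, and is absorbed by doubling the number of rounds.

\subsection{Reaching the Lower Bounds}

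For one output we use many boxes at once. Wide boxes have a small $B_j$, so we can afford a
small tolerance for them. Narrow boxes lose little mass, and a rough estimate turns out to be
enough for them.

\begin{theorem}\label{thm:up1}
Fix $\alpha\in(1,\infty]$. A randomised algorithm solves $\OP^1_{\alpha,g}$, for any positive
$g$, with accuracy $\varepsilon\in(0,1/2)$ in time
$N^{O(\varepsilon^{-3/2}\log(1/\varepsilon))}L^{O(1)}$, counting real operations if $\alpha$
is finite.
\end{theorem}

\begin{proof}
Let $\kappa=2^{-J}$ with $J\geq3$, and put
\[ \eta_j=4^{-j}\kappa^2,\qquad B_j=2/\eta_j,\qquad\tau_j=2^j\kappa^2,\qquad\zeta=\kappa^4 . \]
Thus $\eta_J=\zeta$ and $\tau_J=\kappa$. Let $C_j$ be the box of Lemma~\ref{lem:blur}(1) for
$\eta_j$, and consider a calibrated round. Lemma~\ref{lem:cal} gives
$(1-\eta_0)m\leq\E Y_0\leq1+2\tau_0+\zeta$, so $m\leq2$.

On good pairs define $U=(\max_jY_j-1)_+$ and $G_j=1+U-Y_j$. On bad pairs let $U=G_j=0$. By
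Lemma~\ref{lem:cal}(2),
\begin{equation}\label{eq:U}
0\leq U\leq2\kappa,\qquad G_j\geq(U-2\tau_j)_+ .
\end{equation}
Put $\Psi=\E U^2/2$. Good pairs have $Z\geq1+U$, so $\E\ln Z\geq\E U-\Psi-\zeta$. Also
$\E\ln X\leq\E X-1\leq m-1+\zeta$. Together with items 1 and 3 of Lemma~\ref{lem:cal}, this gives
\[
\xi\leq m-1-\E U+\Psi+2\zeta,\qquad \E G_j\leq1+\E U-(1-\eta_j)m+\zeta .
\]
Adding these, and using $m\leq2$ and $\zeta\leq\eta_j$, we obtain
\begin{equation}\label{eq:key}
\xi+\E G_j\leq\Psi+5\eta_j\qquad(0\leq j\leq J).
\end{equation}

Both terms on the left are non-negative. So \eqref{eq:U} and \eqref{eq:key} give
$\E(U-x)_+\leq\Psi+5\eta_j$ for $x\geq2\tau_j$. They also give $\E U\leq2\tau_0+\Psi+5\eta_0$.
We split the following integral at the points $2\tau_j$:
\[
\Psi=\int_0^{2\kappa}\E(U-x)_+\,dx
\leq2\kappa\Psi+2\tau_0(2\tau_0+5\eta_0)+\sum_{j<J}10\,\tau_j\eta_j
\leq\Psi/4+34\kappa^4 .
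\]
Hence $\Psi\leq46\kappa^4$, and \eqref{eq:key} with $j=J$ gives $\xi\leq51\kappa^4$.

For fixed $\alpha$, accuracy $\varepsilon$ is therefore reached with
$\kappa^4=\Theta(\varepsilon)$. Since $B_j/\tau_j^2=2\kappa^{-6}$ for all $j$, we have
$K=O(\varepsilon^{-3/2}\ln N)$. Finally, $J$ and $\ln(1/p)$ are both $O(\log(1/\varepsilon))$.
\end{proof}

For several outputs, a single box suffices.

\begin{theorem}\label{thm:upd}
Fix $d\geq2$ and $\varepsilon>0$. A randomised polynomial-time algorithm solves
$\OP^d_{\infty,g}$, for any positive rational $g$, with accuracy $c_d+\varepsilon$.
\end{theorem}

\begin{proof}
Take $J=0$, $B_0=4^dA^{d+1}$ and $\tau_0=\zeta=1/A$, with the box of Lemma~\ref{lem:blur}(2).
Put $\beta'=\beta_d-(d+1)/A$. In a calibrated round, Lemma~\ref{lem:cal} gives
$\beta'm\leq\E Y_0\leq1+3\zeta$ and $\E\ln Z\geq-\zeta$. By Jensen's inequality,
\[ \xi\leq\ln(m+\zeta)+\zeta\leq\ln(1/\beta')+5\zeta . \]
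For a large enough constant $A$ this is at most $(c_d+\varepsilon)\ln2$. Then $p$ is constant
and $K=O(\ln N)$, so the running time is polynomial.
\end{proof}

\section{Discussion and Future Works}\label{sec:disc}

Theorem~\ref{thm:low1} applies to any global search that might replace basin hopping in
\cite{AH18}. Theorem~\ref{thm:lowd} shows that the goal of arbitrary precision cannot be
carried over to two or more outputs in polynomial time unless $\mathrm P=\mathrm{NP}$, or
$\mathrm{NP}\subseteq\mathrm{BPP}$ for randomised methods.

These are worst-case results. The hard functions are built for the purpose, with a large
distortion bound and many inputs for the attacker. They do not contradict the good behaviour of
heuristics on small examples. Likewise, our algorithms serve to locate the limits and are not
meant to be practical.

Three questions remain open. Our lower bounds concern min-entropy, and we do not know whether
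$3/2$ is also the right exponent for a fixed finite order $\alpha>1$. We do not know
deterministic algorithms with the same guarantees. Finally, we determine the exponent of the
running time for one output only up to a factor $\varepsilon^{-o(1)}$.

\section{Conclusion}\label{sec:conc}

We studied how closely efficient algorithms can approach the additive noise that is optimal for
min-entropy, for functions given as tables. With one output, accuracy $\varepsilon$ costs time
$L^{\varepsilon^{-3/2\pm o(1)}}$ under randomised ETH. With a fixed number $d\geq2$ of outputs,
the threshold for randomised polynomial time is exactly $c_d$ bits, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$.

\end{document}
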